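# On the Superlinear Convergence of Newton Interior Point Algorithms without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tapia and Potra proved Q-superlinear convergence of the perturbed and damped Newton method for a general class of complementarity problems. They assumed, among other things, that the iterates stay well centered and converge to a strictly complementary point. To our knowledge, all later interior point algorithms that are superlinear without strict complementarity change the search direction. We show that it suffices to allow step-lengths up to two. For every $P_*(\kappa)$ problem with a strictly feasible point and a nonzero right-hand side, an explicit choice of barrier parameter and step-length gives convergent iterates and a Q-superlinearly convergent residual from any positive starting point. The Q-order is $\sqrt5-1$ if no strictly complementary solution exists, and two otherwise. The bound two on the step-length cannot be lowered.

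**Keywords:** Interior point algorithms, Quadratic programming, Linear complementarity problems, Strict complementarity, Overrelaxed Newton's method, Q-superlinear convergence.

## 1 Introduction

We study the system

$$F(x,y)=\begin{pmatrix}Mx+Ny-h\\ XYe\end{pmatrix}=0,\qquad (x,y)\ge0,\tag{1.1}$$

with data $M,N\in\mathbf R^{n\times n}$ and $h\in\mathbf R^n$. Here $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e=(1,\dots,1)^T$. Put

$$\Omega=\{(x,y)\ge0: Mx+Ny=h\},\qquad L=\{(u,v):Mu+Nv=0\}.$$

The positive points of $\Omega$ are called strictly feasible. Given $\kappa\ge0$, call $\pi\in\mathbf R^n$ *admissible* if $\sum_i\pi_i\ge-4\kappa\sum_i\max(\pi_i,0)$. Our assumptions are:

- **(A1)** For some $\kappa\ge 0$, the vector $(u_iv_i)_{i=1}^n$ is admissible for every $(u,v)\in L$.
- **(A2)** A strictly feasible point exists.
- **(A3)** $h\neq0$.

Assumption (A1) is the $P_*(\kappa)$ property of Kojima, Megiddo, Noma and Yoshise [5]. Assumption (A3) only excludes problems solved by the origin.

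The three problem classes treated by Zhang, Tapia and Potra [18] satisfy (A1) with $\kappa=0$. For a linear complementarity problem with $N=-I$ and $M$ positive semi-definite, $u^Tv=u^TMu\ge0$ on $L$. For a quadratic program in standard form with Hessian $Q$ and constraint matrix $A$, the optimality conditions take the form (1.1) with
$$L=\{(u,v):Au=0,\ v-Qu\in\mathrm{range}(A^T)\}.$$
Thus $u^Tv=u^TQu\ge0$ if $Q$ is positive semi-definite on the null space of $A$. Linear programming is the case $Q=0$.

Theorem 3.1 of [18] concerns Newton's method for (1.1) with a centering parameter $\sigma_k$ and a step that goes a fraction $\tau_k$ of the way to the boundary, capped at one. It gives Q-superlinear convergence of $F(x_k,y_k)$ if the iterates converge and

- (i) their limit is strictly complementary;
- (ii) the ratio $\eta_k$ of the average to the smallest complementarity product is bounded;
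- (iii) $\sigma_k\to0$ and $\tau_k\to1$;
- (iv) the steps satisfy a monotonicity-type inequality.

Our objective is to remove strict complementarity while keeping the Newton direction. We raise the cap from one to two and specify the parameters. Under (A1)–(A3) alone we then prove Q-superlinear convergence. Convergence of the iterates and (iii) become conclusions, and (i), (ii) and (iv) are not assumed. We also show that no smaller cap suffices, and that with this cap (ii) must be given up when no strictly complementary solution exists.

We write $z=(x,y)$ and use the maximum norm, which is zero on an empty index set. Subscripts $i,j$ denote components and $k$ denotes iterations. To $z\ge0$ we attach

$$w=XYe,\qquad \nu=\|w\|,\qquad s=\max_i\min(x_i,y_i),$$

and, if $z>0$, $\eta=(x^Ty/n)/\min(w)$. Note that $s^2\le\nu$, and that $\nu=\|F(z)\|$ on $\Omega$.

Section 2 describes the algorithm. Section 3 contains the convergence results and compares them with earlier work. Section 4 gives concluding remarks.

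## 2 Algorithm

The following is the framework of [18], without the upper bounds on $\sigma_k$ and on the step-length.

**Algorithm 1.** *Given $z_0>0$, for $k=0,1,2,\dots$:*

1. *Choose a target $t_k=\sigma_kx_k^Ty_k/n\ge0$.*
2. *Solve $F'(z_k)\Delta z_k=-F(z_k)+(0,t_ke)$.*
3. *Let $\hat\alpha_k=\sup\{\alpha:z_k+\alpha\Delta z_k\ge0\}$ and choose $\alpha_k\in(0,\hat\alpha_k)$.*
4. *Set $z_{k+1}=z_k+\alpha_k\Delta z_k$.*

The rule of [18] is $\alpha_k=\min(1,\tau_k\hat\alpha_k)$. We shall prescribe $\alpha_k\in(0,2)$ directly and put $\tau_k=\alpha_k/\hat\alpha_k$.

For a step from $z$ to $z^+$, let $p=X^{-1}\Delta x$, $q=Y^{-1}\Delta y$ and $\Delta X=\mathrm{diag}(\Delta x)$. The residual $Mx+Ny-h$ is multiplied by $1-\alpha$, and

$$p_i+q_i=\frac t{w_i}-1,\qquad \frac{x_i^+}{x_i}+\frac{y_i^+}{y_i}=2-\alpha+\frac{\alpha t}{w_i},\tag{2.1}$$

$$w^+=(1-\alpha)w+\alpha te+\alpha^2\Delta X\Delta y.\tag{2.2}$$

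The next proposition collects standard consequences of (A1); see [5].

**Proposition 2.1.** *Assume (A1).*

*(a) Let $w_i>0$ for $i\in I$. If the vector with entries $w_ip_iq_i$ on $I$ and zero elsewhere is admissible, then*
$$\sum_{i\in I}w_i(p_i^2+q_i^2)\le(1+2\kappa)\sum_{i\in I}w_i(p_i+q_i)^2.$$

*(b) $F'(z)$ is nonsingular for $z>0$, so Algorithm 1 is well defined.*

*(c) If $z,\tilde z\ge0$ and $z-\tilde z\in L$, then $x^T\tilde y+\tilde x^Ty\le(1+4\kappa)(x^Ty+\tilde x^T\tilde y)$.*

**Proof:** Since $4p_iq_i\le(p_i+q_i)^2$, admissibility gives $\sum w_ip_iq_i\ge-\kappa\sum w_i(p_i+q_i)^2$. This proves (a). A null vector $(Xp,Yq)$ of $F'(z)$ lies in $L$ and has $p+q=0$, so it vanishes by (a). For (c), apply (A1) to $z-\tilde z$ and use $(x_i-\tilde x_i)(y_i-\tilde y_i)\le x_iy_i+\tilde x_i\tilde y_i$. □

Our parameter choice combines safe steps with tentative fast ones, an arrangement used by Wright [16].

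A **centering phase** keeps a target $t>0$ fixed. With $\delta=\|F(z)-(0,te)\|/t$, it takes steps of length

$$\alpha=\min\left\{1,\ \frac{t\,\min(\delta,1/2)}{2\|\Delta X\Delta y\|}\right\}\tag{2.3}$$

until $z\in\Omega$ and $\delta\le\min(1/4,t)$. A zero denominator means $\alpha=1$.

For a strictly feasible point with $\nu\le1/3$, put
$$\ell=\log(1/\nu),\qquad\omega=\exp(-\sqrt\ell).$$
As $\nu\to0$, $\omega$ tends to zero faster than every power of $1/\ell$ and more slowly than every positive power of $\nu$. Let $\mathcal N$ be the set of such points that satisfy, for every $i$,

$$\begin{aligned}&w_i\ge\nu/\ell&&\text{if }s\le\nu^{3/4},\\ &w_i\ge(1-\omega^2)\nu\ \text{ or }\ \min(x_i,y_i)\ge s/\ell\quad&&\text{if }s>\nu^{3/4}.\end{aligned}\tag{2.4}$$

A **fast trial** from $z$ uses the values $\nu,s,\omega$ at $z$. If $s\le\nu^{3/4}$, it consists of one step, with $t=0$ and $\alpha=1-\nu/\omega$. If $s>\nu^{3/4}$, put
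$$\bar t=\frac{\nu s}{\omega^4},\qquad\theta=\frac{\nu}{s\,\omega^5}.$$
The trial then consists of two consecutive steps, with

$$(t,\alpha)=(\bar t,\,1)\qquad\text{and}\qquad(t,\alpha)=\left(\tfrac{1+\omega}2\,\bar t,\ 2(1-\theta)\right).\tag{2.5}$$

A trial *succeeds* if its step-lengths and points are positive and its last point $\tilde z$ lies in $\mathcal N$ and satisfies $\|F(\tilde z)\|\le\nu^{5/4}$.

**Algorithm 2.** *Given $z_0>0$, repeat:*

1. *Run a centering phase with target $t=\nu/4$, where $\nu$ is evaluated at the start of the phase.*
2. *While $\nu\le1/3$ and the fast trial from the current point succeeds, take its steps. Discard a trial that fails.*

The steps taken form a sequence generated by Algorithm 1 with $\alpha_k<2$. The algorithm does not use $\kappa$, and in every step all components have the same target.

The idea behind (2.5) is as follows. A unit step nearly annihilates a product $x_iy_i$ in which one factor stays positive, but it only divides by four a product whose factors both vanish. A step of length almost two nearly annihilates the products of the second kind. We keep the two kinds on different scales, so that each step removes the kind that currently dominates $\|F\|$.

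**Proposition 2.2.** *Assume (A1) and (A2). Every centering phase is finite and ends at a strictly feasible point, with $\nu$ at most $5/16$ of its initial value. From a strictly feasible point it takes*
$$O\big((1+\kappa)n\,(1+\log(\nu/\min(w)))+\log\log(3+1/\nu)\big)$$
*steps, where $\nu$ and $w$ are the initial values and the implied constant is absolute.*

**Proof:** Let $\gamma=\min(w)/t$. By (2.2) and (2.3), all products stay positive along the step, so $z^+>0$. Moreover,

$$\delta^+\le(1-\alpha/2)\delta,\qquad\gamma^+\ge(1-\alpha)\gamma+\tfrac34\alpha.\tag{2.6}$$

Hence $w$ stays bounded and bounded away from zero. Each iterate has the same linear residual as some convex combination of the initial point and a fixed strictly feasible point. Proposition 2.1(c) therefore bounds the iterates, so they stay in a compact subset of the open orthant. There $\|\Delta z\|\le C\delta$, whence $\alpha\ge\min(1,c/\delta)$ for some $c>0$. If the phase were infinite, we would have $\delta\to0$ and eventually $\alpha=1$, which gives feasibility. So the phase ends, and then $\nu\le5t/4$.

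Now let the initial point be strictly feasible, and put $m=(1+2\kappa)n$. Then $\delta\le3$. Proposition 2.1(a) gives $\|\Delta X\Delta y\|\le mt\delta^2/(2\gamma)$, and so $\alpha\ge\min\{1,\gamma/(6m\delta)\}$.

While $\gamma<1/2$, (2.6) yields $\gamma^+\ge(1+1/(72m))\gamma$. Once $\gamma\ge1/2$, this inequality persists, and $\delta$ falls by at least $1/(24m)$ per step until $\delta\le1/(12m)$. From then on $\alpha=1$ and $m\delta^+\le(m\delta)^2$. Adding the lengths of these three stages gives the bound. □

Repeated centering phases drive $\nu$ to zero, and their end points are bounded by Proposition 2.1(c). In particular, (1.1) has a solution.

## 3 Superlinear Convergence

Much of the work after [18] removed assumptions on the iterates. Tapia, Zhang and Ye [15] gave conditions for their convergence in linear programming. Ye and Anstreicher [17] proved quadratic convergence of a predictor-corrector method for monotone problems having a strictly complementary solution. When there is no such solution, Monteiro and Wright [8] showed that a class of Newton interior point methods converges at best linearly. El-Bakry, Tapia and Zhang [1] showed that the Q-factor is exactly $1/4$ when the step-lengths tend to one.

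Superlinear convergence in this case was recovered by changing the direction. Mizuno [6] used an estimate of the optimal partition, and Sturm [14] used second derivatives of weighted paths. Stoer, Wechs and Mizuno [13] and Potra and Stoer [11] used higher derivatives; the latter obtain Q-order $(m+1)/2$ with one factorization and $m\ge2$ backsolves. Recent work on semidefinite programming [7] also uses higher derivatives. The following theorem needs neither device.

**Theorem 3.1.** *Assume (A1)–(A3), and let $\{z_k\}$ be generated by Algorithm 2 from any $z_0>0$.*

*(a) The iterates are eventually strictly feasible. They converge R-superlinearly to a solution with the largest possible number of positive components. Moreover $\sigma_k\to0$, $\tau_k\to1$, and*
$$\lim_{k\to\infty}\frac{\|F(z_{k+1})\|}{\|F(z_k)\|}=0.$$

*(b) If no strictly complementary solution exists, then eventually unit steps alternate with steps whose lengths tend to two. The ratio $\log\nu_{k+1}/\log\nu_k$ tends to $\sqrt5-1$ along the former and to $(3+\sqrt5)/4$ along the latter.*

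*(c) If a strictly complementary solution exists, then $\alpha_k\to1$ and $\log\nu_{k+1}/\log\nu_k\to2$.*

*(d) If $z_0$ is strictly feasible and $0<\epsilon<1$, an iterate with $\nu_k\le\epsilon$ is found after solving $O(((1+\kappa)n+\log\Lambda)\Lambda)$ Newton systems, failed trials included. Here*
$$\Lambda=2+\log\frac{\max(1,\nu_0)}\epsilon+\log\frac{\nu_0}{\min(X_0Y_0e)}.$$

In case (b) the Q-order is thus $\sqrt5-1\approx1.236$, and the order over two steps is the golden ratio. This case is the new one. The fast steps in case (c) are affine scaling steps of the kind analyzed by Monteiro and Wright [9]. They are included so that one algorithm covers both cases.

The proof needs three lemmas. Let $\bar z$ be a solution with the largest number of positive components. By Proposition 2.1(c), the midpoint of two solutions is a solution. Hence every solution vanishes wherever $\bar z$ does.

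Exchanging $x_i$ with $y_i$, together with the corresponding columns of $M$ and $N$, affects neither the assumptions nor the algorithm. We may therefore suppose that $\bar z=(\bar x,0)$. Put

$$K=\{i:\bar x_i>0\},\qquad J=\{i:\bar x_i=0\},\qquad z_J=(x_J,y_J).$$

By (A3), $K\ne\emptyset$. A strictly complementary solution exists if and only if $J=\emptyset$.

The last estimate of the first lemma is a standard polyhedral error bound; compare Robinson [12].

**Lemma 3.1.** *There is a constant $C$ such that every $z\in\Omega$ with $\nu\le1$ satisfies*
$$\|z\|\le C,\qquad\|y_K\|\le C\nu,\qquad\|z_J\|\le Cs.$$

**Proof:** The first two bounds follow from Proposition 2.1(c), with $\tilde z$ strictly feasible and with $\tilde z=\bar z$, respectively.

For the third, let $I=\{i:x_i\le y_i\}$ and $\Omega_I=\{\tilde z\in\Omega:\tilde x_I=0,\ \tilde y_{I^c}=0\}$. This polyhedron consists of solutions, and $z$ violates its constraints by at most $s$. By Hoffman's theorem [3], the distance to a fixed nonempty polyhedron is at most a constant times the constraint violation. If $\Omega_I\neq\emptyset$, the claim follows because all solutions vanish on $J$.

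If $\Omega_I=\emptyset$, the linear function $\sum_{i\in I}\tilde x_i+\sum_{i\notin I}\tilde y_i$ has a positive minimum on $\Omega$. Then $s$ is bounded below, and the claim follows from the first bound. There are finitely many sets $I$, so one constant serves for all. □

In the next two lemmas, $\nu$ is a sufficiently small parameter, and $\ell,\omega$ are defined from it as before. We write $f=\tilde O(g)$ if $|f|\le C\ell^Cg$, and $f\simeq g$ for positive quantities if $f=\tilde O(g)$ and $g=\tilde O(f)$. Constants in conclusions depend only on the problem and on the constants in the hypotheses.

We repeatedly use a fact of linear algebra:

**(P)** Given a vector in $L$ and a set of coordinates, some vector in $L$ agrees with it on those coordinates and has norm at most $C$ times their norm.

Indeed, each of the finitely many coordinate projections of $L$ has a linear right inverse on its range.

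**Lemma 3.2.** *Let $0<b\le a\le\nu^{1/2}$, and let $z$ be any strictly feasible point with*
$$x_i\simeq1,\quad y_i\simeq b\quad(i\in K),\qquad x_i\simeq y_i\simeq a\quad(i\in J).$$
*Suppose that $(Xp,Yq)\in L$ and*
$$p_i+q_i=\lambda+\tilde O(\epsilon_1)\quad(i\in K),\qquad p_i+q_i=-1+\tilde O(\epsilon_2)\quad(i\in J),$$
*where $|\lambda|\le1$ and $\epsilon_1,\epsilon_2\in[0,1]$. Then*
$$p_i=\tilde O(\epsilon_1+a)\quad(i\in K),\qquad p_i,\,q_i=-\tfrac12+\tilde O(\epsilon_2+b/a)\quad(i\in J).$$

**Proof:** We first prove an estimate for an arbitrary $(u,v)=(Xp,Yq)\in L$. For $I\in\{K,J\}$, let $P_I=\|(p_I,q_I)\|$ and $E_I=\|p_I+q_I\|$. We claim that

$$P_K=\tilde O(E_K+aE_J),\qquad P_J=\tilde O(E_J+(b/a)E_K).\tag{3.1}$$

By (P), choose $(u',v')\in L$ with $v_K'=v_K$ and norm $\tilde O(bP_K)$. The componentwise products of $(u-u',v-v')$ vanish on $K$. On $J$ they equal $w_i(p_i-u_i'/x_i)(q_i-v_i'/y_i)$, where $w_i\simeq a^2$. Proposition 2.1(a) gives

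$$P_J=\tilde O(E_J+(b/a)P_K).\tag{3.2}$$

Next choose $(u'',v)\in L$ with $u_J''=u_J$ and norm $\tilde O(bP_K+aP_J)$. Then $d=u-u''$ satisfies $(d,0)\in L$ and $d_J=0$. Apply (A1) to $(u+\xi d,v)$, divide by $\xi$, and let $\xi\to\infty$. This shows that $(d_iv_i)$ is admissible. Its entries vanish on $J$, and on $K$ they equal $w_i(p_i-u_i''/x_i)q_i$, where $w_i\simeq b$. Hence

$$P_K=\tilde O(E_K+bP_K+aP_J).$$

Substitute (3.2) and absorb the term $\tilde O(b)P_K$ into the left side. This proves the first part of (3.1), and (3.2) then gives the second.

Now we construct two vectors in $L$. Applying (P) to $z-\bar z$ gives $g\in L$ whose $y_K$-part is $y_K$ and whose norm is $\tilde O(b)$. Applying (P) to $z-\bar z-g$ gives $f\in L$ whose $y_K$-part is zero, whose $J$-part is $z_J-g_J$, and whose norm is $\tilde O(a)$. After componentwise division by $z$, their coordinate pairs are:

| | $i\in K$ | $i\in J$ |
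|---|---|---|
| $g$ | $(\tilde O(b),\,1)$ | $(\tilde O(b/a),\,\tilde O(b/a))$ |
| $f$ | $(\tilde O(a),\,0)$ | $(1+\tilde O(b/a),\,1+\tilde O(b/a))$ |

For the vector in the lemma, $(Xp,Yq)-\lambda g+f/2$ therefore has $E_K=\tilde O(\epsilon_1+a)$ and $E_J=\tilde O(\epsilon_2+b/a)$. By (3.1), the same bounds hold for its $P_K$ and $P_J$, respectively. Adding back $\lambda g-f/2$ proves the lemma. □

**Lemma 3.3.** *The fast trial succeeds from every $z\in\mathcal N$ whose value $\nu$ is sufficiently small. Each of its steps changes $x_i$, $i\in K$, by a relative amount $\tilde O(\omega^2)$, and multiplies some component of $z$ by a factor $o(1)$. Furthermore:*

*(a) If $s\le\nu^{3/4}$, then $J=\emptyset$ and $\nu^+\simeq\nu^2/\omega$.*

*(b) If $s>\nu^{3/4}$, then $J\ne\emptyset$, and the two points $z',z''$ of the trial satisfy*
$$\nu'\simeq s^2,\qquad\nu''\simeq\nu s/\omega^3,\qquad s''\simeq\nu/\omega^5.$$

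**Proof:** (a) An index $i\in J$ would have $w_i\le C^2\nu^{3/2}<\nu/\ell$ by Lemma 3.1, contrary to (2.4). So $J=\emptyset$. The same lemma and (2.4) give $x_i\simeq1$ and $y_i\simeq\nu$. Lemma 3.2, with $a=b=\nu$, $\lambda=-1$ and $\epsilon_1=0$, yields $p_i=\tilde O(\nu)$. Since $q_i=-1-p_i$,

$$x_i^+/x_i=1+\tilde O(\nu),\qquad y_i^+/y_i=(\nu/\omega)(1+\tilde O(\omega)).$$

Thus $z^+>0$ and $\nu^+=(1+o(1))\nu^2/\omega\le\nu^{3/2}$. Also $w_i^+/\nu^+\ge(1-o(1))/\ell\ge1/\ell^+$ and $s^+\le C\nu^+\le(\nu^+)^{3/4}$. Hence $z^+\in\mathcal N$.

(b) *The starting point.* For $i\in K$ we have $y_i\le C\nu<s/\ell$, so the first alternative in the second line of (2.4) holds. With Lemma 3.1 this gives

$$w_i=\nu(1+O(\omega^2)),\qquad x_i\simeq1,\qquad y_i\simeq\nu\qquad(i\in K).$$

It also follows that the maximum defining $s$ is attained in $J$, so $J\ne\emptyset$. Moreover,

$$s/\ell\le\min(x_i,y_i)\le\max(x_i,y_i)\le Cs\qquad(i\in J).\tag{3.3}$$

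The lower bound is the second alternative in (2.4). Under the first alternative it follows from $\min(x_i,y_i)\ge(1-\omega^2)\nu/(Cs)$ and $\nu\ge s^2$.

Put $\zeta=\bar t/\nu=s/\omega^4$. Since $\nu^{3/4}<s\le\nu^{1/2}$, both $\zeta$ and $\theta$ tend to zero faster than every power of $\omega$. Note that $\bar t/s^2=\theta\omega$ and $\nu/s=\theta\omega^5$.

*The unit step.* By (2.1), $p_i+q_i$ equals $\zeta-1+O(\zeta\omega^2)$ on $K$ and $-1+\tilde O(\theta\omega)$ on $J$. Lemma 3.2, with $a=s$ and $b=\nu$, gives

$$\begin{aligned}&p_i=\tilde O(\zeta\omega^2),\quad 1+q_i=\zeta(1+\tilde O(\omega^2))&&(i\in K),\\ &p_i,\,q_i=-\tfrac12+\tilde O(\theta\omega)&&(i\in J).\end{aligned}\tag{3.4}$$

So $z'$ is strictly feasible, and it has the sizes required in Lemma 3.2 with $a=s$ and $b=\bar t$. Since $\bar t=\theta\omega s^2$, we get $\nu'\simeq s^2$.

We need a finer description of $w_K'$. By (2.2),

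$$w_i'/\bar t=1+(w_i/\nu)\,q_i\,p_i/\zeta=1-p_i/\zeta+\tilde O(\omega^4)\qquad(i\in K).$$

Both $\Delta y$ and $\Delta x_J$ are $\tilde O(s)$. By (P), there is $(u,\Delta y)\in L$ with $u_J=\Delta x_J$ and $\|u\|=\tilde O(s)=\tilde O(\zeta\omega^4)$. Put $d=(u-\Delta x)/\zeta$ and $r_i=d_i/x_i'$. Then $(d,0)\in L$, $d_J=0$, and $r_i=-p_i/\zeta+\tilde O(\omega^4)$ on $K$. Therefore

$$w_i'=\bar t\,(1+r_i+\tilde O(\omega^4)),\qquad r_i=\tilde O(\omega^2)\qquad(i\in K).\tag{3.5}$$

*The long step.* Now let $\Delta z,p,q$ refer to the step from $z'$, and put $\beta=(1+\omega)/2$. By (2.1) and (3.5), $p_i+q_i$ equals $\beta-1-\beta r_i+\tilde O(\omega^4)$ on $K$ and $-1+\tilde O(\theta\omega)$ on $J$.

Apply Lemma 3.2 at $z'$ to the vector $(\Delta x+\beta d,\Delta y)\in L$, with $\lambda=\beta-1$, $\epsilon_1=\omega^4$ and $\epsilon_2=\theta\omega$. Here $b/a=\theta\omega s$. We obtain

$$\begin{aligned}&p_i=-\beta r_i+\tilde O(\omega^4),\quad q_i=\beta-1+\tilde O(\omega^4)&&(i\in K),\\ &p_i,\,q_i=-\tfrac12+\tilde O(\theta\omega)&&(i\in J).\end{aligned}$$

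For $\alpha=2(1-\theta)$ we have $\alpha\beta=1+O(\omega)$ and $1+\alpha(\beta-1)=\omega+O(\theta)$. Consequently,

$$\begin{aligned}&x_i''/x_i'=1-r_i+\tilde O(\omega^3),\quad y_i''/y_i'=\omega(1+\tilde O(\omega^3))&&(i\in K),\\ &x_i''/x_i',\ y_i''/y_i'=\theta(1+\tilde O(\omega))&&(i\in J).\end{aligned}\tag{3.6}$$

Thus $z''>0$. When (3.5) is multiplied by the two ratios for $i\in K$, the terms linear in $r_i$ cancel, and

$$w_i''=\omega\bar t\,(1+\tilde O(\omega^3))\qquad(i\in K).\tag{3.7}$$

*The final point.* By (3.4) and (3.6), each component of $z_J''$ is $(\theta/2)(1+\tilde O(\omega))$ times the corresponding component of $z_J$. Since $\theta s=\nu/\omega^5$, the products on $J$ are $\tilde O(\nu^2/\omega^{10})=o(\omega\bar t)$. On $K$ we have $y_i''=\tilde O(\omega\bar t)=o(\nu)$. Hence

$$\nu''=\frac{\nu s}{\omega^3}(1+\tilde O(\omega^3)),\qquad s''=\frac{\nu}{2\omega^5}(1+\tilde O(\omega)).$$

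In particular, $\nu^{7/4}\le\nu''\le\nu^{7/5}$ and $s''>\nu>(\nu'')^{3/4}$.

It remains to check the second line of (2.4) at $z''$. For $i\in J$, (3.3) and $\ell''\ge7\ell/5$ give
$$\min(x_i'',y_i'')/s''\ge(1-o(1))/\ell\ge1/\ell''.$$
For $i\in K$, the bound $\ell''\le7\ell/4$ gives $(\omega'')^2\ge\omega^{\sqrt7}$. Since $\sqrt7<3$, (3.7) yields $w_i''/\nu''\ge1-(\omega'')^2$. So $z''\in\mathcal N$ and the trial succeeds. The assertions on relative changes follow from (3.4) and (3.6). □

**Proof of Theorem 3.1:** Every centering phase and every successful trial reduces $\nu$ by at least a fixed factor. So $\nu\to0$ along their end points. A successful trial ends in $\mathcal N$ by definition. A centering phase ends with $w_i\ge(1-2t)\nu$ and $t\le4\nu/3$, so it too ends in $\mathcal N$ once $\nu$ is small. By Lemma 3.3, from some point on every trial succeeds and no further centering phase occurs.

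Suppose $J=\emptyset$. Then eventually every trial is of the kind in Lemma 3.3(a). This proves (c), with $\sigma_k=0$ for large $k$.

Suppose $J\ne\emptyset$. Then eventually every trial is of the kind in Lemma 3.3(b). At the start of such a trial put $\rho=\log s/\log\nu\in[1/2,3/4)$. The lemma gives

$$\frac{\log\nu'}{\log\nu}=2\rho+o(1),\qquad\frac{\log\nu''}{\log\nu}=1+\rho+o(1),\qquad\rho''=\frac1{1+\rho}+o(1).$$

On $[1/2,3/4]$, the map $\rho\mapsto1/(1+\rho)$ has Lipschitz constant $4/9$ and fixed point $\rho_*=(\sqrt5-1)/2$. Hence $\rho\to\rho_*$. The two limits in (b) are $2\rho_*=\sqrt5-1$ and $(1+\rho_*)/(2\rho_*)=(3+\sqrt5)/4$. The centering parameters of the two steps are at most $n\bar t/\nu=n\zeta$ and $n\bar t/\nu'=\tilde O(\theta\omega)$, so $\sigma_k\to0$.

All limits in (b) and (c) exceed one, so $\nu_{k+1}/\nu_k\to0$. Each fast step multiplies some component by $o(1)$, which means that $\tau_k\to1$.

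Each fast step has norm $\tilde O(\omega^2)$, since all components other than $x_K$ are $\tilde O(\nu^{1/2})$. Also, $\ell$ grows by a factor of at least $5/4$ per trial. Thus, for some $c>0$ and all large $k$,
$$\|z_{k+1}-z_k\|\le\exp\big(-c\,(5/4)^{k/4}\big).$$
The iterates therefore converge R-superlinearly, and the limit is a solution. The relative changes of $x_K$ are summable, so $x_K>0$ in the limit. This proves (a).

For (d), let $m=(1+2\kappa)n$. Before $\nu\le\epsilon$ there are $O(\Lambda)$ phases and trials, and a trial costs at most two systems. By Proposition 2.2, the first phase costs $O(m\Lambda)$. A phase starting at the end point of another has $\nu/\min(w)\le5/3$ and costs $O(m+\log\Lambda)$.

Every other phase starts at the end of a successful trial. There (2.4) gives $\log(\nu/\min(w))=O(\ell)$, so the cost is $O(m\ell)$. These values of $\ell$ are at most $\log(1/\epsilon)$, and each is at least $5/4$ times the preceding one. Their total cost is $O(m\Lambda)$. □

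Lengthening every second Newton step to almost two is an established remedy for singular equations; see Kelley and Suresh [4] and Griewank [2]. Oberlin and Wright [10] applied it to an equation reformulation of complementarity problems and obtained fast linear convergence under a regularity condition. We have taken the alternating pattern from this literature. The additional issues here are that the iterates must remain positive, that solutions need not be isolated, and that every step must be superlinear. The targets in (2.5) and the cancellation in (3.7) address these.

The next theorem shows why long steps and unbounded $\eta_k$ are needed. It adapts the obstruction found in [8] and [17] to step-lengths larger than one.

**Theorem 3.2.** *Assume (A1)–(A3), and suppose that no strictly complementary solution exists. Let $\{z_k\}$ be any strictly feasible sequence generated by Algorithm 1 with $\nu_k\to0$.*

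*(a) If $\{\eta_k\nu_k\}$ is bounded and $\limsup\alpha_k<2$, then $\nu_k\ge c^k$ for some $c>0$ and all large $k$.*

*(b) If $\{\eta_k\}$ is bounded and $\alpha_k\le2$, then $\liminf\nu_{k+1}/\nu_k>0$.*

*For the quadratic program $\min\{x_2^2/2:x_1=1,\ x\ge0\}$, part (a) holds with no condition on $\eta_k$.*

**Proof:** (a) The hypothesis gives $\min(w)\ge c_1\nu^2$. Let $j\in J$ maximize $\min(x_j,y_j)$ over $J$, and call the maximum $s_J$. Either $s_J=s$, or $s\le\|y_K\|\le C\nu$. In the latter case Lemma 3.1 gives $s_J\ge w_j/(Cs)\ge c_1s/C^3$. So $s_J\ge c_2s$ in both cases.

By (2.1), one of $x_j^+/x_j$ and $y_j^+/y_j$ is at least $1-\alpha/2$. Lemma 3.1 at $z^+$ then gives $Cs^+\ge(1-\alpha/2)c_2s$. Since $\nu\ge s^2$, the claim follows.

(b) Lemma 3.1 and the bound on $\eta_k$ show that $x_K$ stays bounded away from zero, and that all components of $z_J$ lie between constant multiples of $\sqrt\nu$. Suppose $\nu^+/\nu\to0$ along a subsequence. For $j\in J$, both ratios in (2.1) then tend to zero, which forces $\alpha\to2$ and $t/w_j\to0$. Since $\eta_k$ is bounded, $t/w_i\to0$ for $i\in K$ as well. Now (2.1) gives $x_i^+/x_i\to0$, a contradiction.

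In the example the linear equations are $x_1=1$ and $y_2=x_2$. Thus (2.1) gives $x_2^+\ge(1-\alpha/2)x_2$ directly, and $\nu\ge x_2^2$. □

Theorem 3.1 concerns one parameter choice, whereas the theorem of [18] covers a class of choices. For completeness, we record that (2.1) recovers that theorem without (ii) and (iv), except that the componentwise assertion keeps a weakened form of (ii). We claim no priority for this elementary observation.

**Proposition 3.1.** *Let $M,N,h$ be arbitrary. Suppose that Algorithm 1 is well defined with $\alpha_k=\min(1,\tau_k\hat\alpha_k)$, where $\tau_k\in(0,1)$, $\tau_k\to1$ and $\sigma_k\to0$. If $z_k\to z_*$ and $x_*+y_*>0$, then $\alpha_k\to1$ and $F(z_k)\to0$ Q-superlinearly. This convergence is componentwise if $\sigma_k\eta_k\to0$.*

**Proof:** For each $i$, one ratio in (2.1) tends to one, so the other equals $1-\alpha+\alpha t/w_i+o(1)$. If $\alpha_k<1$, some ratio equals $1-\tau_k$, and for large $k$ it must be of the second kind. Hence $1-\alpha_k\le1-\tau_k+o(1)$, so $\alpha_k\to1$. It follows that $w_i^+=(1+o(1))t+o(w_i)$. Finally, $t\le\sigma\nu$, $t/w_i\le\sigma\eta$, and the linear residual is multiplied by $1-\alpha$. □

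## 4 Concluding Remarks

Under (A1)–(A3), the perturbed Newton direction alone gives Q-superlinear convergence without strict complementarity, provided that step-lengths may approach two. No smaller bound suffices on this class. The result covers strictly feasible monotone linear complementarity problems and quadratic programs whose Hessian is positive semi-definite on the null space of the constraints, apart from the trivial case $h=0$.

The result has limits. Without strict complementarity, the Q-superlinear convergence is in norm and not componentwise. Higher-order methods such as [11] attain higher orders per factorization and better complexity bounds. The function $\omega$ was chosen for the proof, and with it the long steps can be expected to begin only at accuracies far beyond ordinary tolerances. We make no claim about numerical performance. We also do not know whether $\sqrt5-1$ is the best Q-order that Algorithm 1 can guarantee on this class.

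## References

[1] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. On the convergence rate of Newton interior-point methods in the absence of strict complementarity. *Comput. Optim. Appl.*, 6:157–167, 1996.

[2] A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Review*, 27:537–563, 1985.

[3] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[4] C. T. Kelley and R. Suresh. A new acceleration method for Newton's method at singular points. *SIAM J. Numer. Anal.*, 20:1001–1009, 1983.

[5] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Springer-Verlag, Berlin, 1991.

[6] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Math. Oper. Res.*, 21:382–400, 1996.

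[7] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[8] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3:131–155, 1994.

[9] R. D. C. Monteiro and S. J. Wright. Superlinear primal-dual affine scaling algorithms for LCP. *Math. Programming*, 69:311–333, 1995.

[10] C. Oberlin and S. J. Wright. An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems. *Math. Programming*, 117:355–386, 2009.

[11] F. A. Potra and J. Stoer. On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP. *SIAM J. Optim.*, 20:1333–1363, 2009.

[12] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Study*, 14:206–214, 1981.

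[13] J. Stoer, M. Wechs, and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.*, 23:832–862, 1998.

[14] J. F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Math. Oper. Res.*, 24:72–94, 1999.

[15] R. A. Tapia, Y. Zhang, and Y. Ye. On the convergence of the iteration sequence in primal-dual interior-point methods. *Math. Programming*, 68:141–154, 1995.

[16] S. J. Wright. An infeasible-interior-point algorithm for linear complementarity problems. *Math. Programming*, 67:29–51, 1994.

[17] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Math. Programming*, 62:537–551, 1993.

[18] Y. Zhang, R. A. Tapia, and F. Potra. On the superlinear convergence of interior point algorithms for a general class of problems. Technical Report CRPC-TR90111, Rice University, 1990.
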